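# Optimal Density-Ratio Losses for Learning to Defer at Many Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

In post-hoc Learning to Defer (L2D), one scorer is often trained and then thresholded at many deferral costs. The density-ratio losses of Soen, Thobaben, Jaldén and Nock are known to be exactly consistent for the zero-one task loss at one cost, with a square-root regret bound. We extend exact consistency to every bounded task loss, to all costs at once and to several experts, and we determine the best possible bounds. The restriction to one cost cannot be lifted by choosing another $\varphi$-divergence, but it disappears when the ideal distributions are built from the difference of the two task losses. For any set $C$ of costs, this gives one convex smooth loss with a square-root bound at every cost and with any exponent below $1/(1+\dim C)$ on $C$, where $\dim$ is the upper box dimension. If $C$ is bounded away from the costs at which deferral is trivial, no surrogate has a larger exponent. Both this lower bound and sharp constants follow from an exact description of the affine regret bounds that a single surrogate can satisfy together. For example, at unit scale, linear bounds with constants $A_c$ can hold together if and only if $\sum_c (1-|c|)/A_c\le 1$.

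## 1 Introduction

A deployed model can often pass a difficult input to an expert, such as a person or a larger model, at a price. Learning to defer (L2D) studies when it should do so (Chow, 1970; Madras et al., 2018; Mozannar and Sontag, 2020). In the post-hoc setting, the model and the expert are fixed and only the deferral rule is learned. Since prices and budgets change after training, one would like a single scorer to serve many costs.

Soen et al. (2026) approach this problem through *ideal distributions*, which were introduced for rejection by Soen et al. (2024). They reweight the data once in favor of the model and once in favor of the expert. The density-ratio (DR) of the two reweightings is then learned by class-probability estimation (CPE). For bounded task losses, their Theorem 4.4 bounds the L2D regret up to a gap that need not vanish. Their Theorem 4.5 removes the gap for the zero-one loss at one cost, which is fixed by the training temperatures, and has exponent $1/2$. They leave open exact consistency for other task losses, for several costs at once, and for several experts.

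Other work gives either many costs or a fast regret transfer. Plug-in rules serve every cost (Jitkrittum et al., 2023; Somerstep et al., 2025), and least-squares estimation gives them a square-root bound. Two-stage surrogates handle general losses and several experts, with the costs fixed in training (Mao et al., 2023, 2024). For one discrete target problem, linear bounds hold for polyhedral losses (Frongillo and Waggoner, 2021) and for certain convex smooth losses (Cao et al., 2025; Mohri and Zhong, 2026). In the other direction, Bao and Takatsu (2025) show that a broad class of strictly proper losses cannot control probability estimates with an exponent above $1/2$.

The closest design result we know is that of Sharma (2026). It optimizes the weight density of a proper loss for regret *averaged* over thresholds drawn from one of finitely many bounded densities. Scoring rules have also been optimized for information acquisition (Hartline et al., 2020; Chen and Yu, 2021). We ask for a guarantee at *each* cost of an arbitrary set, and we optimize over all surrogates.

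Our contributions are as follows.

- *Separate versus relative ideals*: Ideals that reweight by each predictor's own loss can be consistent for at most one cost, whatever the $\varphi$-divergence. Ideals built from the loss difference recover Chow's rule at every cost (Proposition 3.1 and Lemma 3.3).
- *One scorer for every cost*: For every bounded task loss, one convex smooth DR CPE loss is exactly consistent at all costs. On a prescribed cost set, its bound is governed by covering numbers, and it is linear when the set is finite (Theorem 4.2).
- *Optimality among all surrogates*: We characterize the jointly achievable bounds and show that DR CPE losses attain all of them. This yields sharp constants and the optimal exponent (Theorems 4.3 and 4.4, Corollary 4.5 and Proposition 4.6).
- *Several experts*: The optimal exponent is determined by the pairwise differences of the costs (Theorem 4.7).

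## 2 Settings

Let $(X,Y)\sim P$, and fix a model $h$ and an expert $h^{(e)}$. The label space is arbitrary. The task loss $\ell$ is bounded, and we rescale it to take values in $[0,1]$. Write

$$Z=\big(\ell(X,Y,h(X)),\ \ell(X,Y,h^{(e)}(X))\big),\qquad D=Z_1-Z_2,\qquad \mu(x)=\mathbb E[D\mid X=x].$$

A *problem* is a joint law of $(X,Z)$.

**Learning to Defer.** A rejector $r:\mathcal X\to[0,1]$ gives the probability of deferring. At cost $c$, its risk is $\mathbb E[(1-r(X))Z_1+r(X)(Z_2+c)]$. Pointwise minimization gives Chow's rule $\mathbf 1\{\mu(x)\ge c\}$, and the regret is

$$R_c(r)=\mathbb E\big[r(X)(c-\mu(X))_+ +(1-r(X))(\mu(X)-c)_+\big].\tag{1}$$

A constant rule is optimal when $|c|\ge1$, so we take $c\in(-1,1)$. Negative costs are useful when comparing two experts.

**Surrogates and Their Scale.** A *surrogate* is a measurable function $\Lambda:\mathcal V\times[0,1]^2\to[0,\infty)$ such that each $\Lambda(v,\cdot)$ is bounded. The score space $\mathcal V$ is arbitrary, and no convexity or continuity is assumed. A scorer $s:\mathcal X\to\mathcal V$ has excess risk

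$$\mathcal E(s)=\mathbb E\,\Lambda(s(X),Z)-\inf_{s'}\mathbb E\,\Lambda(s'(X),Z),$$

where the infimum is over measurable scorers.

Multiplying $\Lambda$ by a large number improves the constant in any regret bound, so constants must be compared at a fixed scale. With $\Lambda^\circ(v,z)=\Lambda(v,z)-\inf_{v'}\Lambda(v',z)$, define

$$\|\Lambda\|=\sup_{z,z'}\ \inf_v\ \big[\Lambda^\circ(v,z)+\Lambda^\circ(v,z')\big]<\infty .$$

This is twice the worst excess risk of the best constant scorer on a noiseless problem with two equally likely inputs. Our statements about exponents do not depend on this normalization.

**Definition 2.1.** Let $\delta\ge0$ and $A>0$. A surrogate *certifies* $(c,\delta,A)$ if some measurable decoder $d:\mathcal V\to[0,1]$ satisfies

$$R_c(d\circ s)\le\delta+A\,\mathcal E(s)\quad\text{for all problems and all scorers.}$$

For a nonempty set $C\subset(-1,1)$, the *optimal constant* is

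$$A^\star(C,\delta)=\inf\big\{A\|\Lambda\|:\ \Lambda\text{ certifies }(c,\delta,A)\text{ for every }c\in C\big\}.$$

Concave regret bounds are captured through their tangent lines. For example, $R_c\le\sqrt{2\mathcal E}$ says that $R_c\le\delta+\mathcal E/(2\delta)$ for every $\delta>0$.

Let $N(C,\delta)$ be the least number of closed intervals of length $\delta$ that cover $C$. In particular, $N(C,0)=|C|$. The upper box dimension is

$$\dim C=\limsup_{\delta\downarrow0}\frac{\log N(C,\delta)}{\log(1/\delta)}.$$

## 3 Deferral Rules from Relative Ideal Distributions

**Separate Ideals.** The joint ideal distribution of a loss $L$ minimizes $\mathbb E_Q[L]+\gamma\,\mathsf D(Q\|P)$ over laws $Q$ of $(X,Y)$, for a divergence $\mathsf D$ and a temperature $\gamma>0$. Soen et al. (2026) take $L=Z_1$ for the model and $L=Z_2$ for the expert. They defer by thresholding the ratio of the two $X$-marginals.

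For the $\varphi$-divergence solutions in their Appendix C, the density $dQ/dP$ is a function of $L$. The resulting rules therefore have the form

$$r(x)=\mathbf 1\big\{\mathbb E[w(Z_1)\mid X=x]\le\tau\,\mathbb E[w^{(e)}(Z_2)\mid X=x]\big\}.\tag{2}$$

The KL-divergence gives exponential weights. The next result limits every rule of this form.

**Proposition 3.1.** Let $S$ be finite with $\{0,1\}\subset S\subset[0,1]$. There is a problem with task losses in $S$ that has the following property. If (2) has zero regret at a cost $c\in[0,1)$, for some $w,w^{(e)}:S\to[0,\infty)$ and $\tau\ge0$, then both weights are affine and strictly decreasing on $S$, and

$$c=\frac{w(1)}{w(0)-w(1)}-\frac{w^{(e)}(1)}{w^{(e)}(0)-w^{(e)}(1)}.\tag{3}$$

The problem is fixed before the weights are chosen, so tuning temperatures or thresholds to the data does not help. For the zero-one loss and exponential weights, (3) is the temperature condition of Soen et al. (2026, Appendix H). That condition is thus necessary, and no pair of weights serves two costs. If the loss takes a third value, exponential weights serve no cost in $[0,1)$ on this problem.

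**Relative Ideals.** To avoid this obstruction, we evaluate each predictor against the other. Assume for the moment that $\bar D=\mathbb E D$ lies in $(-1,1)$. Otherwise $D$ is constant and deferral is trivial.

**Definition 3.2.** Let $\mathsf D(Q\|P)=\frac12\mathbb E_P(dQ/dP-1)^2$. The *relative ideals* $Q$ and $Q^{(e)}$ are the joint ideals of the losses $D$ and $-D$, at temperatures $1-\bar D$ and $1+\bar D$ respectively.

**Lemma 3.3.** The relative ideals have densities $(1-D)/(1-\bar D)$ and $(1+D)/(1+\bar D)$ with respect to $P$. The ratio of their $X$-marginal densities is

$$\frac{1+\bar D}{1-\bar D}\cdot\frac{1-\mu(x)}{1+\mu(x)}\in[0,\infty].$$

This ratio is strictly decreasing in $\mu(x)$. Its thresholds therefore give Chow's rule at every cost.

## 4 Density-Ratio Losses for a Set of Costs

**The Relative DR CPE Loss.** Following Soen et al. (2026), we learn the ratio by classifying $Q^{(e)}$ against $Q$. We give $Q^{(e)}$ prior probability $(1+\bar D)/2$, which cancels the unknown $\bar D$. In our sign convention, large scores favor deferral.

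**Definition 4.1.** A *profile* is a nondecreasing function $q:\mathbb R\to[-1,1]$ with $q(\pm\infty)=\pm1$ and

$$\|q\|=\int_{\mathbb R}(1-|q(u)|)\,du<\infty.$$

Its partial losses are $\lambda_+(v)=\int_v^\infty(1-q)$ and $\lambda_-(v)=\int_{-\infty}^v(1+q)$. Its *relative DR CPE loss* is

$$\Lambda_q(v,Z)=\frac{1+D}{2}\,\lambda_+(v)+\frac{1-D}{2}\,\lambda_-(v),\qquad v\in\mathbb R.$$

The loss is computed from a single labeled example. Its derivative in $v$ is $q(v)-D$ almost everywhere. It is therefore convex, and it has a Lipschitz gradient whenever $q$ is Lipschitz. The profile acts as an inverse link, with $q(s(x))$ estimating $\mu(x)$. Unlike the usual inverse link, it may have flat pieces.

> **Matching Losses and Expert Comparison.** Up to a term free of $v$, $\Lambda_q$ is the matching loss of $q$ (Auer et al., 1995). A linear profile gives least-squares regression on $D$, with linear tails. For the zero-one loss, this is the expert-comparison estimator of Jitkrittum et al. (2023). In general, $\Lambda_q$ is a mixture of cost-sensitive problems in the sense of Schervish (1989), and Buja et al. (2005) proposed tailoring such mixtures to a threshold. Our question is which profile to use, and whether any other loss can do better.

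**Consistency at All Costs.** Fix a nondecreasing $g:\{0,1,\dots\}\to(0,\infty)$ with $\sum_k1/g(k)\le1$. The default choice is $g(k)=(k+1)(k+2)$.

**Theorem 4.2.** For every nonempty $C\subset(-1,1)$, there are a $1$-Lipschitz profile $q$ with $\|\Lambda_q\|\le2$ and thresholds $\tau_c$ with the following property. For every problem and every scorer $s$, the rejectors $r_c=\mathbf 1\{s>\tau_c\}$ satisfy

$$R_c(r_c)\le\sqrt{2\,\mathcal E(s)}\qquad\text{for all }c\in(-1,1),\tag{4}$$

and, for every $\delta\ge0$ with $N=N(C,\delta)<\infty$,

$$R_c(r_c)\le\delta+6N\,g(\lceil\log_2N\rceil)\,\mathcal E(s)\qquad\text{for all }c\in C.\tag{5}$$

If $C$ is finite, $q$ and the thresholds can be chosen so that (4) holds and

$$R_c(r_c)\le2|C|\,\mathcal E(s)\qquad\text{for all }c\in C.\tag{6}$$

Compared with Theorem 4.5 of Soen et al. (2026), the task loss is any bounded loss and the same scorer serves every cost. On any prescribed finite set of costs, the exponent also improves from $1/2$ to $1$. The profile for (6) is simple: it rises from $-1$ to $1$ with slope one, and pauses for a length $1/|C|$ at each level $c\in C$.

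On its own, (4) is the familiar plug-in bound. The use of an affine piece of the loss to obtain a linear bound appears in Cao et al. (2025) and Mohri and Zhong (2026). What is new here is the bound (5) for arbitrary cost sets, together with the converses below.

**All Achievable Bounds.** One might hope to do better with a nonconvex loss, or with a separate output for each cost. The following theorem rules this out.

**Theorem 4.3.** Say that a profile $q$ has a *window* for $(c,\delta,A)$ if some interval $W$ of length $1/A$ satisfies

$$A\int_W(q-c)_+\le\delta\qquad\text{and}\qquad A\int_W(c-q)_+\le\delta.\tag{7}$$

1. If $q$ has a window for $(c,\delta,A)$, then $\Lambda_q$ certifies $(c,\delta,A)$, using a threshold drawn uniformly from $W$. Moreover, $\|\Lambda_q\|=\|q\|$.
2. For every surrogate $\Lambda$, there is one profile $q$ with $\|q\|\le\|\Lambda\|$ that has a window for every triple certified by $\Lambda$.

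Thus any family of bounds certified by any surrogate is also certified by a scalar convex DR CPE loss, with the same constants and no larger scale. In particular,

$$A^\star(C,\delta)=\inf\big\{\|q\|:\ q\text{ has a window for }(c,\delta,1)\text{ for every }c\in C\big\}.\tag{8}$$

The proof of part 2 uses only problems with one input, two labels and the zero-one loss. Our lower bounds therefore hold for that task loss as well. We now evaluate the optimum.

**Theorem 4.4.** Let $C\subset(-1,1)$ be nonempty.

1. *Linear bounds.* Given constants $A_c>0$, some surrogate with $\|\Lambda\|\le1$ certifies $(c,0,A_c)$ for every $c\in C$ if and only if
$$\sum_{c\in C}\frac{1-|c|}{A_c}\le1 .$$
2. *Sharp leading constant.* With $\overline C$ the closure of $C$,
$$\lim_{\delta\downarrow0}\ \delta\,A^\star(C,\delta)=\frac18\int_{\overline C}(1-|c|)\,dc .$$
3. *Covering numbers.* If $\kappa=1-\sup_{c\in C}|c|>0$ and $0<\delta\le\kappa/8$, then
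$$\frac{\kappa}{64}\,N(C,\delta)\le A^\star(C,\delta)\le N(C,\delta).$$

Part 1 resembles Kraft's inequality: each linear bound uses up part of the scale of the loss. It shows that a surrogate can have linear bounds at only countably many costs. It also shows that the factor $|C|$ in (6) has the right order for costs bounded away from $\pm1$. For all nonnegative costs together, part 2 gives $A^\star([0,1),\delta)\sim1/(16\delta)$.

**Corollary 4.5.** Suppose $C$ is nonempty and $\sup_{c\in C}|c|<1$. Call $\alpha\in(0,1]$ *achievable* if some surrogate, decoders $d_c$ and constant $K$ satisfy

$$\sup_{c\in C}R_c(d_c\circ s)\le K\,\mathcal E(s)^\alpha$$

for all problems and scorers. The supremum of the achievable exponents is

$$\frac1{1+\dim C}.$$

The single loss in (5), with the default $g$ and its fixed thresholds, achieves every smaller exponent.

The value is $1$ for a finite or geometric grid, $2/3$ for the grid $\{1/n:n\ge2\}$, and $1/2$ for an interval.

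Bound (5) exceeds the order of $A^\star(C,\delta)$ by the factor $g$. The reason is that (5) uses one loss for all $\delta$, whereas $A^\star$ allows the loss to depend on $\delta$. The summability condition on $g$ is exactly what this requires.

**Proposition 4.6.** There is a set $C\subset[0,1/2]$ with the following property. Let $g$ be any positive nondecreasing function. Suppose one surrogate certifies $(c,\delta,N g(\lceil\log_2N\rceil))$, with $N=N(C,\delta)$, for all $c\in C$ and $\delta>0$. Then $\sum_k1/g(k)<\infty$.

**Several Experts.** Now consider $J\ge2$ fixed predictors with loss vector $Z\in[0,1]^J$. For a cost vector $c$, let $a_j(x)=\mathbb E[Z_j\mid X=x]+c_j$. A possibly randomized router $k$ has regret

$$R_c(k)=\mathbb E\big[a_{k(X)}(X)-\min_ja_j(X)\big].$$

Surrogates, scale and $A^\star$ are defined as before, with decoders that return distributions over the $J$ predictors. For a set $C$ of cost vectors, put $C_{ij}=\{c_j-c_i:c\in C\}$.

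**Theorem 4.7.** Let $C\subset[0,1/2]^J$ be nonempty, and write $N=\max_{i<j}N(C_{ij},\delta)$. There is a convex smooth surrogate of scale at most $J(J-1)$, with deterministic routers $k_c$, such that for all problems and scorers:

- $R_c(k_c)\le2\sqrt{\mathcal E(s)}$ for all $c\in[0,1)^J$;
- $R_c(k_c)\le2\delta+6N g(\lceil\log_2N\rceil)\,\mathcal E(s)$ for all $c\in C$ and all $\delta\ge0$ with $N<\infty$.

Conversely, $A^\star(C,\delta)\ge N/128$ for $0<\delta\le1/16$. The supremum of the achievable exponents is $1/(1+\max_{i<j}\dim C_{ij})$.

The surrogate is a sum of relative DR CPE losses, one for each pair of predictors. The router selects a predictor that wins the most pairwise comparisons.

## 5 Conclusion

Building ideal distributions from the loss difference gives DR CPE losses that are exactly consistent for every bounded task loss and every deferral cost. With one expert, these losses attain every family of affine regret bounds that any surrogate can attain. The price of serving a set of costs is its covering number, and the best exponent is set by its box dimension. Two questions remain open: the optimal dependence on the number of experts, and the best profile for a restricted class of scorers.

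## A Limitations

Our optimality results concern distribution-free transfer from excess risk to regret, with excess risk measured against all measurable scorers. A faster transfer does not by itself give a faster learning rate. A flat piece of $q$ makes the optimal score jump as a function of $\mu$, which may increase the approximation error of a restricted class. We report no experiments.

The exact constants in Theorems 4.3 and 4.4 allow randomized thresholds that depend on the bound being certified. Theorem 4.2 uses one deterministic threshold per cost. Corollary 4.5 identifies a supremum, which we do not claim is always attained. The constants in Theorem 4.7 are not matched in their dependence on $J$.

## B Ideal Distributions

### B.1 Proof of Proposition 3.1

Take the labels to be the pairs $(a,b)\in S^2$ with $\max(a,b)=1$. Let $X$ be uniform on the simplex over these labels, let $Y$ have law $x$ given $X=x$, and set $Z=Y$. For $S=\{0,1\}$, this is the zero-one loss of two constant classifiers on three labels.

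Consider the linear forms

$$\xi(x)=\sum_{(a,b)}x_{ab}\,(c-a+b),\qquad \zeta(x)=\sum_{(a,b)}x_{ab}\,\big(w(a)-\tau w^{(e)}(b)\big).$$

On the simplex, $\xi=c-\mu$, and (2) defers exactly when $\zeta\le0$. The form $\xi$ has coefficients $c-1<0$ and $c+1>0$, so the hyperplane $\{\xi=0\}$ meets the open positive orthant.

By (1) and homogeneity, zero regret implies that $\{\xi\le0\}$ and $\{\zeta\le0\}$ agree almost everywhere in that orthant. In particular, $\zeta\ne0$. Two half-spaces that agree almost everywhere near a boundary point of one of them are equal. Hence $\zeta=\theta\xi$ for some $\theta>0$.

Comparing coefficients at $(a,1)$, $(1,b)$ and $(1,1)$ gives

$$w(a)-w(1)=\theta(1-a),\qquad \tau\big(w^{(e)}(b)-w^{(e)}(1)\big)=\theta(1-b),\qquad w(1)-\tau w^{(e)}(1)=\theta c .$$

Thus $\tau>0$, and both weights are affine and strictly decreasing. Also $\theta=w(0)-w(1)=\tau(w^{(e)}(0)-w^{(e)}(1))$. Dividing the last displayed identity by $\theta$ gives (3). ∎

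### B.2 Proof of Lemma 3.3

Let $\gamma=1-\bar D$ and $\rho_0=(1-D)/\gamma$. Then $\rho_0\ge0$, $\mathbb E\rho_0=1$ and $D=1-\gamma\rho_0$. For any density $\rho$,

$$\mathbb E[\rho D]+\frac\gamma2\,\mathbb E(\rho-1)^2=\frac\gamma2\,\mathbb E(\rho-\rho_0)^2+\text{a term free of }\rho .$$

So $\rho_0$ is the unique minimizer. Replacing $D$ by $-D$ gives the expert's density. Conditioning both densities on $X$ gives the ratio. ∎

## C Consistency of Relative DR CPE Losses

### C.1 Helper Lemmas

We first record the mixture representation of Schervish (1989) in our parametrization. For $m\in[-1,1]$, put

$$e(v,m)=\int_{-\infty}^v(q(u)-m)_+\,du+\int_v^\infty(m-q(u))_+\,du .\tag{9}$$

This is finite because $\|q\|<\infty$. We say that $q$ *crosses* $m$ at $v$ if $q\le m$ to the left of $v$ and $q\ge m$ to the right. Such a point exists whenever $|m|<1$.

**Lemma C.1.** For $\Lambda_q$, we have $\mathcal E(s)=\mathbb E\,e(s(X),\mu(X))$ and $\|\Lambda_q\|=\|q\|$.

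*Proof.* The conditional risk at an input with $\mu(x)=m$ is $\frac{1+m}2\lambda_+(v)+\frac{1-m}2\lambda_-(v)$. Both it and $e(v,m)$ are Lipschitz in $v$, with derivative $q(v)-m$ almost everywhere.

Moreover, $\inf_v e(v,m)=0$. For $|m|<1$, take a crossing point. For $m=\pm1$, let $v\to\pm\infty$. Hence $e$ is the conditional excess risk. By continuity, near-minimizers can be chosen measurably among the rationals, which proves the first claim.

It also follows that $\Lambda_q^\circ(v,z)=e(v,z_1-z_2)$. For $m<m'$, the sum $e(v,m)+e(v,m')$ is minimized where $q$ crosses $(m+m')/2$. Its minimum is

$$\int_{\mathbb R}\big(\min\{q-m,\ m'-q\}\big)_+\le\int_{\mathbb R}(1-|q|),$$

with equality for $(m,m')=(-1,1)$. For $m=m'$, the infimum is zero. ∎

We construct profiles from measures. For a finite measure $\nu$ on $[-1,1]$, define the quantile function

$$q_\nu(u)=\inf\{t\in[-1,1]:\nu([-1,t])\ge u\},\qquad\inf\emptyset=1 .$$

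It maps Lebesgue measure on $(0,\nu([-1,1]))$ to $\nu$. It equals $-1$ to the left of this interval and $1$ to the right. Hence it is a profile, and

$$\|q_\nu\|=\int(1-|t|)\,\nu(dt).\tag{10}$$

**Lemma C.2.** Suppose $\nu$ is at least Lebesgue measure on $[-1,1]$. Then $q=q_\nu$ is $1$-Lipschitz. For $c\in(-1,1)$, let

$$\tau_c=\nu([-1,c))+\tfrac12\nu(\{c\}),\qquad
\omega(c,\delta)=\tfrac12\nu(\{c\})+\min\big\{\nu([c-\delta,c)),\ \nu((c,c+\delta])\big\}.$$

Let $\varrho$ be the conditional regret at cost $c$ of the decision $\mathbf 1\{v>\tau_c\}$ when $\mu(x)=m$. Then

$$\varrho\le\sqrt{2e(v,m)},\qquad\text{and}\qquad \varrho\le\delta+\frac{e(v,m)}{\omega(c,\delta)}\quad\text{whenever }\omega(c,\delta)>0 .$$

*Proof.* Suppose $q(u)<q(u')$. Then $\nu([-1,q(u)])\ge u$ and $\nu([-1,q(u')))\le u'$. Therefore

$$q(u')-q(u)\le\nu\big((q(u),q(u'))\big)\le u'-u,$$

so $q$ is $1$-Lipschitz.

Write $\omega=\omega(c,\delta)$. For $t<c$, we have $\nu([-1,t])<\tau_c\le\nu([-1,c])$, so $q(\tau_c)=c$. By the definition of $\omega$,

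$$\nu([-1,c-\delta))\le\tau_c-\omega\qquad\text{and}\qquad\tau_c+\omega\le\nu([-1,c+\delta]).$$

Hence $|q-c|\le\delta$ on $(\tau_c-\omega,\tau_c+\omega)$.

The regret is positive in only two cases. In the first, $m>c$ and $v\le\tau_c$, so $\varrho=m-c$. By (9),

$$e(v,m)\ge\int_0^\infty\big(m-q(\tau_c+t)\big)_+\,dt .$$

Since $q(\tau_c+t)\le c+t$, the integral is at least $\varrho^2/2$. Since $q(\tau_c+t)\le c+\delta$ for $t<\omega$, it is also at least $\omega(\varrho-\delta)$.

In the second case, $m<c$ and $v>\tau_c$, so $\varrho=c-m$. The same two estimates apply to $e(v,m)\ge\int_0^\infty(q(\tau_c-t)-m)_+\,dt$. ∎

### C.2 Proof of Theorem 4.2

We take $\nu$ to be Lebesgue measure on $[-1,1]$ plus a measure $\nu'$ of mass at most one. Lemma C.1 and (10) then give $\|\Lambda_{q_\nu}\|\le2$. The first bound of Lemma C.2 and Jensen's inequality give (4), whatever $\nu'$ is.

If $C$ is finite, let $\nu'$ be uniform on $C$. Then $\omega(c,0)=1/(2|C|)$ for $c\in C$. Taking expectations in Lemma C.2 gives (6).

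For (5), we add measures adapted to successive scales, a standard device in dimension theory (see Falconer et al., 2020). For $k\ge0$, let

$$\delta_k=\inf\{\delta\ge0:N(C,\delta)\le2^k\}.$$

The infimum is attained. Indeed, the endpoints of a minimizing sequence of covers can be taken to be bounded, and a limit of covers by $2^k$ closed intervals is again a cover.

Fix a cover by $2^k$ intervals of length $\delta_k$, allowing repetitions. Extend each interval by $\delta_k$ on both sides, and spread mass $2^{-k}/g(k)$ uniformly over the extension. If $\delta_k=0$, this mass is an atom. Move any mass outside $[-1,1]$ to the nearer endpoint. Let $\nu'$ be the sum over all intervals and all $k$. Its mass is $\sum_k1/g(k)\le1$.

Each $c\in C$ lies in an interval of the $k$-th cover. If $\delta_k>0$, each of $[c-\delta_k,c)$ and $(c,c+\delta_k]$ receives at least a third of that interval's mass. Moving mass to $\pm1$ does not remove it from these sets. If $\delta_k=0$, the atom is at $c$. In both cases,

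$$\omega(c,\delta_k)\ge\frac{2^{-k}}{3g(k)}.$$

Given $\delta$ with $N=N(C,\delta)<\infty$, take $k=\lceil\log_2N\rceil$. Then $\delta_k\le\delta$ and $2^k\le2N$. Lemma C.2 gives the pointwise bound

$$\varrho\le\delta+6N g(\lceil\log_2N\rceil)\,e(v,m).\tag{11}$$

Taking expectations proves (5). ∎

## D Optimality of Relative DR CPE Losses

### D.1 Proof of Theorem 4.3

*Part 1.* A uniform threshold on $W$ gives the decoder $d(v)=A\,|W\cap(-\infty,v)|$, where $|\cdot|$ is Lebesgue measure. If $m\ge c$, the conditional regret is

$$A\int_{W\cap[v,\infty)}(m-c)\,du\ \le\ A\int_v^\infty(m-q)_+ +A\int_W(q-c)_+\ \le\ A\,e(v,m)+\delta .$$

If $m<c$, it is

$$A\int_{W\cap(-\infty,v)}(c-m)\,du\ \le\ A\int_{-\infty}^v(q-m)_+ +A\int_W(c-q)_+\ \le\ A\,e(v,m)+\delta .$$

Lemma C.1 completes this part.

*Part 2.* As in the representation of proper losses by Savage (1971), we start from the conditional Bayes risk.

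**Step 1: the profile.** Let $z_+=(1,0)$ and $z_-=(0,1)$. For $m\in[-1,1]$, consider the one-input problem in which $Z=z_\pm$ with probability $(1\pm m)/2$. It has $\mu=m$. Put

$$L(v,m)=\frac{1+m}2\Lambda^\circ(v,z_+)+\frac{1-m}2\Lambda^\circ(v,z_-),\qquad H(m)=\inf_vL(v,m).$$

The excess risk of the score $v$ is $L(v,m)-H(m)$.

The function $H$ is finite, nonnegative, concave and upper semicontinuous, with $H(\pm1)=0$. It is therefore continuous on $[-1,1]$. By the definition of scale, $2H(0)\le\|\Lambda\|$. Define

$$F(u)=\max_{|m|\le1}\{um+H(m)\},$$

and let $q$ be the right derivative of $F$. Since $F$ is convex and $1$-Lipschitz, $q$ is nondecreasing with values in $[-1,1]$. Continuity of $H$ at $\pm1$ gives $F(u)-|u|\to0$ as $|u|\to\infty$. Hence $q(\pm\infty)=\pm1$.

Let $u_0$ minimize $F$. Then $q$ crosses $0$ at $u_0$, and convex duality gives $F(u_0)=H(0)$. Consequently,

$$\|q\|=\int_{-\infty}^{u_0}(1+q)+\int_{u_0}^\infty(1-q)=\big(F(u_0)+u_0\big)+\big(F(u_0)-u_0\big)=2H(0)\le\|\Lambda\|.$$

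**Step 2: a score that is optimal at the cost.** Suppose $\Lambda$ certifies $(c,\delta,A)$ with decoder $d$. Choose $v_n$ with $L(v_n,c)\to H(c)$. Since $|c|<1$, both nonnegative sequences $\Lambda^\circ(v_n,z_\pm)$ are bounded. Along a subsequence, they converge and $d(v_n)\to p\in[0,1]$.

For some $u\in\mathbb R$ and all $m$, we therefore have

$$L(v_n,m)\to H(c)-u(m-c)\ge H(m).$$

The inequality shows that $F(u)=uc+H(c)$. Thus $c$ is a subgradient of $F$ at $u$, and $q$ crosses $c$ at $u$.

Apply the certified bound to $v_n$ on the problem with mean $m$, and pass to the limit. For all $m\in[-1,1]$,

$$p(c-m)_+ +(1-p)(m-c)_+\le\delta+A\big[F(u)-um-H(m)\big].\tag{12}$$

**Step 3: the window.** Let $t$ be either $(1-p)/A$ or $-p/A$. In both cases, the left side of (12) is at least $At(m-c)$. Rearranging gives

$$(u+t)m+H(m)-F(u)-ct\le\delta/A .$$

Maximizing over $m$ yields

$$\int_u^{u+t}(q-c)=F(u+t)-F(u)-ct\le\delta/A .$$

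Since $q$ crosses $c$ at $u$, the two choices of $t$ give exactly the inequalities (7) for

$$W=[\,u-p/A,\ u+(1-p)/A\,].$$

This proves part 2. Replacing $\Lambda$ by $A\Lambda$ reduces Definition 2.1 to the case $A=1$, which gives (8). ∎

### D.2 Proof of Theorem 4.4

A window for $(c,\delta,A)$ satisfies $\int_W|q-c|\le2\delta/A$. For $\delta>0$, Markov's inequality therefore gives

$$\big|\{u:|q(u)-c|<4\delta\}\big|\ge\frac1{2A}.\tag{13}$$

*Part 1.* Suppose such a surrogate exists, and take $q$ from Theorem 4.3. A window for $(c,0,A_c)$ is an interval of length $1/A_c$ on which $q=c$ almost everywhere. Windows for different costs have disjoint interiors. Hence $\sum_c(1-|c|)/A_c\le\|q\|\le1$.

Conversely, suppose the sum is at most one. Then $C$ is countable. The measure with mass $1/A_c$ at each $c\in C$ is finite on compact subsets of $(-1,1)$. Let $q$ be the generalized inverse of its distribution function, normalized to vanish at $0$, with $q=\pm1$ beyond the range of that function. Then $q=c$ on an interval of length $1/A_c$, and $\|q\|=\sum_c(1-|c|)/A_c$. Theorem 4.3(1) applies.

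*Part 2.* For the upper bound, take the measure with density $1/(8\delta)$ on

$$U_\delta=\{t\in\mathbb R:\operatorname{dist}(t,C)\le4\delta\}.$$

For each $c\in C$, its quantile function runs linearly from $c-4\delta$ to $c+4\delta$ on an interval of length one. On this interval, both integrals in (7) equal $\delta$. Moving the mass outside $[-1,1]$ to the endpoints clips the quantile function, which cannot increase those integrals. By (8) and (10),

$$8\delta A^\star(C,\delta)\le\int_{U_\delta}(1-|t|)_+\,dt\ \longrightarrow\ \int_{\overline C}(1-|t|)\,dt .$$

For the lower bound, let $q$ be feasible in (8). Take $c\in\overline C$ and $c'\in C$. On the window of $c'$, we have $\int_W|q-c|\le2\delta+|c-c'|$. Letting $c'\to c$ gives

$$\int_{\mathbb R}\big(4\delta-|q(u)-c|\big)_+\,du\ge2\delta .$$

Multiply this by $(1-|c|-4\delta)_+$. That factor is at most $1-|q(u)|$ wherever the integrand is positive. Now integrate over $c\in\overline C$. Since $\int_{\mathbb R}(4\delta-|t|)_+\,dt=16\delta^2$, Tonelli's theorem gives

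$$16\delta^2\,\|q\|\ge2\delta\int_{\overline C}(1-|c|-4\delta)_+\,dc .$$

Take the infimum over $q$ and let $\delta\downarrow0$.

*Part 3.* For the upper bound, pick a point of $C$ in each interval of a minimal cover. Let $\nu$ place unit mass at each chosen point. Every $c\in C$ is within $\delta$ of a chosen point, and $q_\nu$ equals that point on an interval of length one. This interval is a window for $(c,\delta,1)$. By (10), $\|q_\nu\|\le N(C,\delta)$.

For the lower bound, let $T\subset C$ be maximal subject to having pairwise distances at least $8\delta$. Intervals of length $16\delta$ centered on $T$ cover $C$, so $N(C,\delta)\le16|T|$. Let $q$ be feasible in (8). The sets in (13) for $c\in T$ are disjoint, and on them $1-|q|\ge\kappa-4\delta\ge\kappa/2$. Hence

$$\|q\|\ge\frac{\kappa|T|}4\ge\frac{\kappa}{64}N(C,\delta).\qquad∎$$

### D.3 Proof of Corollary 4.5

Fix $b>\dim C$. With the default $g$, the coefficient of $\mathcal E$ in (5) is at most $K_b\,\delta^{-b}$ for all $\delta\in(0,1]$ and some constant $K_b$. If $0<\mathcal E\le1$, choosing $\delta=\mathcal E^{1/(1+b)}$ gives

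$$R_c\le(1+K_b)\,\mathcal E^{1/(1+b)}.$$

If $\mathcal E=0$, use (4). If $\mathcal E>1$, use $R_c\le2$. So every exponent below $1/(1+\dim C)$ is achieved.

Conversely, suppose $R_c\le K\mathcal E^\alpha$ on $C$, with $\alpha\in(0,1]$. For every $\delta>0$,

$$K\mathcal E^\alpha\le\delta+K^{1/\alpha}\delta^{1-1/\alpha}\,\mathcal E .$$

Indeed, if $K\mathcal E^\alpha>\delta$, the second term alone is at least $K\mathcal E^\alpha$. Theorem 4.4(3) then gives $N(C,\delta)=O(\delta^{1-1/\alpha})$ as $\delta\downarrow0$. Hence $\dim C\le1/\alpha-1$. ∎

### D.4 Proof of Proposition 4.6

For $k\ge4$, let

$$\delta_k=2^{-k^2},\qquad C_k=\{2^{-k}+8i\delta_k:1\le i\le2^k\},\qquad C=\bigcup_{k\ge4}C_k .$$

Since $2^{k+4}\delta_k\le2^{-k}$, the intervals $(c-4\delta_k,c+4\delta_k)$ for $c\in C_k$ lie in $(2^{-k},2^{-k+1})$. They are therefore pairwise disjoint over all $k$ and $c$.

We cover $C$ by intervals of length $\delta_k$ in three groups.

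- The sets $C_j$ with $j\le k$ contain fewer than $2^{k+1}$ points in total.
- Each $C_j$ with $k<j\le k^2$ has diameter at most $2^{j+3-j^2}\le\delta_k$, and needs one interval.
- All $C_j$ with $j>k^2$ lie in $[0,\delta_k]$.

Thus $N(C,\delta_k)\le2^{k+1}+k^2\le2^{k+2}$. The surrogate therefore certifies $(c,\delta_k,2^{k+2}g(k+2))$ for every $c\in C_k$.

Take the single profile $q$ of Theorem 4.3(2), and apply (13) to all these triples. The resulting sets are disjoint, and $1-|q|\ge1/2$ on each of them. Hence

$$\infty>\|q\|\ge\frac12\sum_{k\ge4}\frac{2^k}{2\cdot2^{k+2}g(k+2)}=\frac1{16}\sum_{k\ge4}\frac1{g(k+2)}.\qquad∎$$

## E Several Experts

### E.1 Proof of Theorem 4.7

*Upper bounds.* For $i<j$, let $q_{ij}$ be the profile constructed for (5) with cost set $C_{ij}$. Let $\tau^{ij}$ denote its thresholds. Use one real score for each pair, and set

$$\Lambda(v,z)=\sum_{i<j}\Lambda_{q_{ij}}\big(v_{ij},(z_i,z_j)\big).$$

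This loss is convex and smooth. Because it separates over the coordinates of $v$, its scale is at most $\sum_{i<j}\|q_{ij}\|\le J(J-1)$. For the same reason, its conditional excess risk is $e=\sum_{i<j}e_{ij}$, where $e_{ij}$ is given by (9) for the pair $(i,j)$.

Fix an input and a cost vector $c$. For $i<j$, say that $j$ beats $i$ if $v_{ij}>\tau^{ij}_{c_j-c_i}$, and that $i$ beats $j$ otherwise. The conditional regret of this two-way decision is $(a_{\text{winner}}-a_{\text{loser}})_+$.

Let $k$ have the most wins, breaking ties by index, and let $k^\star$ minimize $a_j$. If $k\ne k^\star$, then $k$ either beats $k^\star$ or beats some predictor that beats $k^\star$ (Landau, 1953). Otherwise $k^\star$ would beat $k$ and everyone whom $k$ beats, and so would have more wins.

It follows that $a_k-a_{k^\star}$ is at most the sum of the regrets of at most two distinct pairs. Lemma C.2 and the inequality $\sqrt{2x}+\sqrt{2y}\le2\sqrt{x+y}$ give $a_k-a_{k^\star}\le2\sqrt e$. For $c\in C$, (11) and the monotonicity of $g$ give

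$$a_k-a_{k^\star}\le2\delta+6N g(\lceil\log_2N\rceil)\,e .$$

Taking expectations, with Jensen's inequality for the first bound, proves both claims.

*Lower bound.* Suppose $\Lambda$ certifies $(c,\delta,A)$ for every $c\in C$, and fix $i<j$. Restrict attention to one-input problems in which $(Z_i,Z_j)\in\{(1,0),(0,1)\}$ and all other losses equal $1$. For $c\in C$ and $k\notin\{i,j\}$,

$$\frac{a_i+a_j}2=\frac{1+c_i+c_j}2\le1\le a_k .$$

So the better of $i$ and $j$ is optimal. Moreover, replacing any choice $k\notin\{i,j\}$ by a fair coin between $i$ and $j$ cannot increase the regret.

On these problems, we thus have two-way decoders that satisfy the bound $(c',\delta,A)$ for every $c'\in C_{ij}$. These are the only problems used in the proof of Theorem 4.3(2). That proof, applied to $A\Lambda$, and (8) give

$$A\|\Lambda\|\ge A^\star(C_{ij},\delta).$$

Since $C_{ij}\subset[-1/2,1/2]$, Theorem 4.4(3) bounds the right side below by $N(C_{ij},\delta)/128$ for $0<\delta\le1/16$. Maximizing over pairs proves the lower bound.

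Finally, $\limsup_{\delta\downarrow0}\log N/\log(1/\delta)=\max_{i<j}\dim C_{ij}$. The statement about exponents now follows by the argument of Section D.3. ∎
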